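# A Spectral Law for the Block-Diagonal Hessian Structure of Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hessian of a neural network looks nearly block-diagonal, with one block per neuron, and many optimizers rely on this. Existing theory explains why individual off-diagonal blocks are small at initialization. It does not say whether the whole matrix can be replaced by a block-diagonal one. We answer this question for smooth networks of any fixed depth, with width $n$ and $C$ outputs. The best condition number that a neuron-wise block-diagonal preconditioner can achieve on the full Gauss–Newton matrix is $(1+n/C)^{1+o(1)}$, up to constant factors. In particular, it is bounded if and only if $C\gtrsim n$. The result is deterministic: it holds at every bounded, incoherent choice of weights whose neurons are neither saturated nor disconnected. The Hessian obeys the same law once the excess risk is small. As consequences, we obtain local strong convexity for deep teacher–student problems with nearly optimal dependence on the width, and a nearly optimal sample size for the law to hold on a training set. The proof builds high-order differential operators in the input that act on a single hidden neuron.

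## 1 Introduction

Many training methods for neural networks (NNs) replace the Hessian by a block-diagonal matrix. The empirical basis goes back to Collobert (2004), who saw one dense block per neuron and little else. The same picture was later found in Transformers and used to design optimizers (Zhang et al., 2024a,b).

Dong, Zhang, Yao and Sun (2025) gave a rigorous explanation for linear models and 1-hidden-layer networks at random initialization. They proved that an off-diagonal block within a layer becomes negligible next to a diagonal block as the number of classes $C$ grows. They left deeper networks, trained weights and spectral information open. A preconditioner faces all three, and it must handle all blocks together. This leads to the following question:

> *When and why is the entire Hessian of a deep network within a constant factor of a block-diagonal matrix?*

An answer matters for three reasons.

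- **I.** It tells us when a method that treats neurons separately can match Newton's method on the local quadratic model, up to a constant condition number.
- **II.** It identifies which blocks such a method should use.
- **III.** It requires a lower bound on the curvature in *every* parameter direction. Such bounds underlie recovery guarantees for 1-hidden-layer networks. To our knowledge, no bound with the right dependence on the width was known for deeper nonlinear networks.

In this work, we show that the answer is governed by the ratio of the width $n$ to the number of outputs $C$. Our contributions are as follows.

- **The law (Theorem 1).** At any fixed depth and for every $C\ge1$, the optimal block-preconditioned condition number of the Gauss–Newton matrix lies between $c(1+n/C)$ and $A_\varepsilon(1+n/C)^{1+\varepsilon}$. Cross-layer blocks are included. Whitening the input of each layer attains the upper bound.
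- **Beyond initialization (Theorem 2).** Our conditions on the weight matrices involve one layer at a time. They hold after a small random perturbation of arbitrary bounded weights. They also hold along Adam trajectories in the feature-learning scaling, over any fixed time horizon.
- **Consequences (Theorem 3).** We treat the full Hessian, local convergence, finite samples and the cross-entropy loss.
- **Technique.** For each hidden neuron we construct a differential operator in the input that acts as a derivative on that neuron and almost annihilates the other neurons at or below its layer. No independence between layers is needed.

**Notations.** We write $|\cdot|$ for the Euclidean (Frobenius) norm of a vector, matrix or tensor, $|\cdot|_\infty$ for its largest absolute entry, and $\|\cdot\|$ for the operator norm. For a symmetric matrix $G$ we write $G[\Delta]=\Delta^\top G\Delta$, and $\preceq$ is the semidefinite order. The symbol $\circ$ is the entrywise product. Unless it has a subscript, $\nabla$ differentiates in the input $x$.

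The constants $c,A>0$, and those hidden in $\lesssim$ and $O(\cdot)$, may change from line to line. They depend only on the fixed quantities $K,L,\gamma,\sigma$ below, on the orders of the derivatives involved, and on parameters shown as subscripts.

## 2 Related works

**Hessian spectrum analysis.** Karakida et al. (2019) computed eigenvalue statistics of the Fisher matrix of wide random networks. Wu et al. (2020) traced the top of the layer-wise spectrum to a factor of rank about $C$; our lower bound on the condition number rests on this low-rank effect. Zhao et al. (2024) bounded the Gauss–Newton condition number for deep linear networks and two-layer Leaky-ReLU networks. Zhong et al. (2017) proved local strong convexity for one hidden layer. Montanari and Wang (2026) described the Hessian spectrum of two-layer networks along gradient descent. Lower bounds on the neural tangent kernel (Nguyen et al., 2021) concern the Gram matrix over samples when parameters outnumber data. They do not control every parameter direction.

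**Hessian structure analysis.** The closest work is Dong et al. (2025); see also Zhang (2026). Amari et al. (2019) found by mean-field arguments that the Fisher matrix of a random deep network is unit-wise block-diagonal up to small entries. Neither statement gives a comparison in the semidefinite order.

**Identifiability.** Fefferman (1994) and Vlačić and Bölcskei (2021) showed that generic deep tanh networks are determined by their functions up to symmetries. Grohs and Trödler (2026) study full rank and stable sampling for tanh networks. We borrow the idea of exposing weights through input derivatives from Janzamin et al. (2015) and, for deep networks, Fiedler et al. (2021).

**Algorithm design.** Block-diagonal curvature is used by Le Roux et al. (2007) and Martens and Grosse (2015), among many others. The preconditioner in our upper bound is that of Desjardins et al. (2015) and Benzing (2022). Karakida and Osawa (2020) justified layer-wise and unit-wise natural gradients at infinite width on a fixed training set. We work in the opposite regime, where the data determine the parameters.

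## 3 Existing Wisdom

The current explanation is that large $C$ makes each off-diagonal block small. This is not enough for optimization. Consider the Gram matrix of $n$ random unit vectors in $\mathbb R^C$. Its off-diagonal entries have size about $C^{-1/2}$, yet it is singular whenever $C<n$.

We therefore use a spectral measure. Call a matrix *block-diagonal* if it has one block for the incoming weights and bias of each neuron, output neurons included. For $G\succ0$, define
$$\kappa(G)=\inf\{t:\ B\preceq G\preceq tB\ \text{ for some block-diagonal }B\succ0\}.$$
This is the best condition number that block-diagonal preconditioning can achieve.

Let $G_{\rm bd}$ be the block-diagonal part of $G$. Taking block-diagonal parts preserves $\preceq$, so $B\preceq G\preceq tB$ implies $B\preceq G_{\rm bd}\preceq tB$. Hence
$$\kappa(G)^{-1}G_{\rm bd}\preceq G\preceq\kappa(G)\,G_{\rm bd}.\tag{1}$$
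Thus $\kappa(G)$ is bounded exactly when deleting all off-diagonal blocks changes the curvature in every direction by a bounded factor.

## 4 Preliminaries and Intuitive Understanding

**Our settings.** Fix $L\ge2$ and widths $n_0=d,n_1,\dots,n_{L-1},n_L=C$. The network with parameters $\theta=(W_l,b_l)_{l\le L}$ is
$$h_0=x,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\sigma(z_l),\qquad f_\theta=z_L.$$
A parameter direction is $\Delta=(\Delta_l,\dot b_l)_{l\le L}$. The derivative $u_l$ of $z_l$ in this direction satisfies
$$v_l:=\Delta_lh_{l-1}+\dot b_l,\qquad u_1=v_1,\qquad u_{l+1}=W_{l+1}(\sigma'(z_l)\circ u_l)+v_{l+1}.\tag{2}$$
Let $H$ be the Hessian of $\ell(\theta)=\frac12\mathbf E|f_\theta(x)-y|^2$, where $\mathbf E|y|^2<\infty$. Define
$$G[\Delta]=\mathbf E|u_L|^2,\qquad M[\Delta]=\sum_{l=1}^L\mathbf E|v_l|^2.$$
Here $G$ is the Gauss–Newton matrix, which equals $H$ when $f_\theta=\mathbf E[y|x]$. The matrix $M$ is block-diagonal. All neurons of layer $l$ share the same block, namely the second-moment matrix of $(h_{l-1},1)$.

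> **Intuitive understanding (not used in the proofs).** Take one hidden layer and $C\le n$, with output weights of variance $1/n$. Split each $\sigma'(z_{1,\beta})$ into its mean and its fluctuation. The means contribute roughly $W_2^\top W_2\otimes I$ to the hidden-layer Hessian. The factor $W_2^\top W_2$ has rank $C$ and nonzero eigenvalues of order $1$. The fluctuations are nearly uncorrelated across neurons, so they contribute roughly $\operatorname{diag}(W_2^\top W_2)\otimes I\approx(C/n)I$. The ratio of the two scales is $n/C$.

## 5 Main Results

Fix $K\ge1$ and $\gamma\in(0,\frac12]$. The hidden widths lie in $[n/K,Kn]$. Put
$$\rho=\min\{1,C/n\},\qquad \rho_l=1\ \ (l<L),\qquad\rho_L=\rho.$$

**Assumption 1 (data).** The input has a density $e^{-\Psi}$ on $\mathbb R^d$, with $\Psi$ smooth and $\nabla^2\Psi\preceq KI$. It satisfies the log-Sobolev inequality $\operatorname{Ent}(g^2)\le2K\,\mathbf E|\nabla g|^2$.

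This covers well-conditioned Gaussians with any mean, as well as smooth strongly log-concave laws. An invertible affine change of the input can be absorbed into the first layer. It transforms $G$ and $M$ by the same block-diagonal congruence. So for Theorem 1 our assumptions need only hold in some affine coordinates.

**Assumption 2 (activation).** The function $\sigma$ is real-analytic on $\mathbb R$, and each derivative of order at least one is bounded. Moreover:

- (a) If $a$ is a polynomial, $m\in\mathbb R$, and $a\sigma'+m\sigma$ is a polynomial, then $a=0$ and $m=0$.
- (b) There is an affine function $\lambda$ with $\lambda\sigma'>0$ outside at most one point.

Tanh, sigmoid, SiLU, softplus and GELU all qualify. Part (b) holds because $\sigma'$ is positive or has a single zero, where it changes sign. For (a), the first three have infinitely many simple complex poles, and $a$ must vanish at each of them. For softplus, differentiate once and argue in the same way. For GELU, the relation reads $(a+mz)\Phi+az\Phi'=p$ with $\Phi$ the normal distribution function. Letting $z\to-\infty$ gives $p=0$. Letting $z\to+\infty$ gives $a+mz=0$, and then $a=0$.

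**Assumption 3 (parameters).**

- (a) *Boundedness.* $\|W_l\|\le K$ for all $l$.
- (b) *No disconnected neuron.* For $l\ge2$, each column of $W_l$ has squared norm at least $\rho_l/K$.
- (c) *Incoherence.* For $l<L$ there is a matrix $\widetilde W_l$ of the same shape as $W_l$ with
$$\|\widetilde W_l\|\le K,\qquad|\widetilde W_l|_\infty\le n^{-\gamma},\qquad|W_l\widetilde W_l^\top-I|_\infty\le n^{-\gamma}.$$
- (d) *No saturated neuron.* $|\mathbf Ez_l|_\infty\le K$ for $l<L$.

For example, suppose the rows of $W_l$ have norms of order one, while its entries and the inner products of distinct rows are polynomially small in $n$. Dividing each row by its squared norm then gives a valid $\widetilde W_l$. Some conditions of this kind are needed, since a zero column or two identical hidden neurons make $G$ singular.

**Theorem 1 (The spectral law).** *Let Assumptions 1–3 hold and let $\varepsilon\in(0,1]$. For $n\ge n_*(K,L,\gamma,\sigma,\varepsilon)$ and every $C\ge1$,*
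$$c_\varepsilon\,\rho^{1+\varepsilon}M\preceq G\preceq AM,\tag{3}$$
$$c\Big(1+\frac nC\Big)\le\kappa(G)\le A_\varepsilon\Big(1+\frac nC\Big)^{1+\varepsilon}.\tag{4}$$
*Moreover, $\kappa(G)\ge1+c$ however large $C$ is.*

So the relevant threshold is $C\asymp n$. Above it, the Gauss–Newton matrix is block-diagonal up to a constant factor. Below it, no choice of blocks avoids a loss of order $n/C$. The last claim comes from the cross-layer blocks, which remain spectrally significant even at zero residual.

The next theorem shows how widely the conditions on the weights hold.

**Theorem 2 (Admissible weights).** *Let $n/K\le d\le Kn$ and $C\ge32\log n$. Fix matrices with $\|\bar W_l\|\le K$. Let $Z_l$ have i.i.d. $\mathcal N(0,\tau_l^2\rho_l/n_l)$ entries, where $\tau_l\in[1/K,K]$. With probability $1-O(1/n)$, the weights*
$$W_l=\bar W_l+Z_l+U_l$$
*satisfy Assumption 3(a)–(c), with a larger constant $K'$ and exponent $\gamma/2$, simultaneously for all $U_l$ such that:*

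- *$\|U_l\|\le K$;*
- *the columns of $U_l$ have norm at most $K\sqrt{\rho_l}\,n^{-\gamma}$;*
- *for $l<L$, the rows of $U_l$ have norm at most $Kn^{-\gamma}$.*

With $U_l=0$, this covers arbitrary bounded weights, however they were trained, after a perturbation of arbitrarily small fixed operator norm.

With $\bar W_l=0$ and $C\lesssim n$, it covers every trajectory from Gaussian initialization along which each weight moves by $O(1/n)$. For Adam with $\beta_1^2<\beta_2$, Cauchy–Schwarz bounds each coordinate update by a constant times the step size. So Adam is covered, for any loss and training data, while its step sizes sum to $O(1/n)$. This is the feature-learning scale of Yang et al. (2021), at which weights can move by order one in operator norm.

Condition 3(d) is a separate hypothesis. It holds for all weights if the biases center the pre-activations. It also holds for tanh networks with zero biases and symmetric inputs.

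**Theorem 3 (Consequences).** *In the setting of Theorem 1, the following hold, with constants that may depend on $\varepsilon$.*

*(a) **Full Hessian.** Let $\mathcal E=\mathbf E|f_\theta-\mathbf E[y|x]|^2$. Then $|H[\Delta]-G[\Delta]|\le A\sqrt{\mathcal E}\,M[\Delta]$. If $\mathcal E\le c\rho^{2+2\varepsilon}$, then $\frac12G\preceq H\preceq2G$, so (3) and (4) hold for $H$.*

*(b) **Local strong convexity.** Suppose $\mathbf E[y|x]=f_\theta(x)$. Whenever $M[\theta'-\theta]^{1/2}\le c\rho^{1+\varepsilon}$,*
$$c\rho^{1+\varepsilon}M\preceq H(\theta')\preceq AM.$$
*Start at $\theta_0$ in a ball smaller by a constant factor, and run $\theta_{t+1}=\theta_t-\eta M(\theta_0)^{-1}\nabla_\theta\ell(\theta_t)$ with a suitable constant $\eta$. Each step contracts the $M(\theta_0)$-distance to $\theta$ by a factor $1-c\rho^{1+\varepsilon}$.*

*(c) **Finite samples.** Suppose $d\le Kn$. Let $\widehat G$ be the Gauss–Newton matrix of $N\ge An\rho^{-1-\varepsilon}\log(nC)$ i.i.d. inputs drawn independently of $\theta$. Then $\frac12G\preceq\widehat G\preceq2G$ with probability at least $1-1/n-Ne^{-n}$.*

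*(d) **Cross-entropy.** Let $2\le C\le n^K$, $\Pi=I-\mathbf 1\mathbf 1^\top/C$ and $p=\operatorname{softmax}(sf_\theta)$ with $s>0$. Suppose that $\Pi W_L$ satisfies 3(b), that $|\mathbf E\,sf_\theta|_\infty\le K$, and that the rows of $sW_L$ have norm at most $K$. Put $G_{\rm CE}[\Delta]=\mathbf E[u_L^\top(\operatorname{diag}p-pp^\top)u_L]$. Then the nonzero eigenvalues of $M^{-1}G_{\rm CE}$ lie within a factor $\rho^{-1-\varepsilon}e^{A\sqrt{\log n}}$ of each other.*

The sample size in (c) is nearly optimal. When $d\asymp n$ there are of order $n(n+C)$ parameters, while $\operatorname{rank}\widehat G\le NC$. So invertibility already requires $N\gtrsim n/\rho$.

## 6 Proof Sketch and Technical Challenges

**The challenge.** The main task is the lower bound in (3). We must show that perturbations of different layers cannot cancel, and we cannot afford to lose a power of $n$. The weights are deterministic, so the decoupling arguments used at initialization are unavailable.

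**Key observation.** In the first layer, the derivative $\mathcal D_\alpha$ along row $\alpha$ of $\widetilde W_1$ moves neuron $\alpha$ at unit speed and barely moves any other neuron of that layer. A high power $\mathcal D_\alpha^k$ therefore sees $h_\alpha$ alone. For a neuron $\beta$ in the next layer, we use an operator of the form
$$\mathcal D_\beta=\sum_\alpha\widetilde w_{\beta\alpha}c_\alpha\mathcal D_\alpha^k.$$
Although it has high order, $\mathcal D_\beta$ nearly obeys the *first-order* chain rule, because each coefficient is small. The same phenomenon makes the Lévy Laplacian a derivation (Feller, 2005). So the construction can be repeated layer after layer.

**Our solution.**

- **Step 1.** Construct these operators, which we call probes, for every hidden layer.
- **Step 2.** Apply powers of $\mathcal D_\beta$ to $u_{l+1}$. This isolates a one-neuron expression, which controls the perturbations of $z_\beta$ and of its outgoing weights.
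- **Step 3.** Sum over $\beta$, and bound the high derivatives of $u_{l+1}$ by its $L^2$ norm through interpolation. This costs the factor $\rho^{\varepsilon}$.
- **Step 4.** Remove exceptional inputs with the log-Sobolev inequality, and induct on the depth.

## 7 Proofs of the main theorems

Greek letters $\alpha,\beta$ label neurons. We write $z_\alpha,h_\alpha,u_\alpha$ for the corresponding coordinates, and $w_{\beta\alpha},\widetilde w_{\beta\alpha}$ for entries of $W_l,\widetilde W_l$. Throughout, $n$ is large. Put
$$D_l(x)^2=\sum_{i\le l}\big(|v_i(x)|^2+|\Delta_i|^2\big),\qquad Q_l[\Delta]=\mathbf ED_l^2.$$
We use two standard consequences of the log-Sobolev inequality (Bakry et al., 2014, Chapter 5). The first is the Poincaré inequality $\operatorname{Var}g\le K\mathbf E|\nabla g|^2$. The second is concentration: $\mathbf P(|g-\mathbf Eg|>t)\le2e^{-t^2/(2K)}$ for 1-Lipschitz $g$.

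### 7.1 Proof of Theorem 1

#### 7.1.1 Derivative bounds

We call the indices of a tensor its *legs*. A *flattening* is the matrix obtained by dividing the legs into two nonempty groups. Let $\|T\|_{\rm fl}$ be the largest operator norm of a flattening of $T$.

**Lemma 1.** *The following hold at every $x$, for $\phi\in\{\mathrm{id},\sigma,\sigma'\}$.*

*(a) For $r\ge1$, the tensor $\nabla^r\phi(z_l)$, with one neuron leg and $r$ input legs, satisfies $\|\nabla^r\phi(z_l)\|_{\rm fl}\lesssim1$. In particular, $|\nabla^r\phi(z_\alpha)|\lesssim1$. Also, for any tensor $X$ with between $1$ and $r$ legs,*
$$\sum_{\alpha\text{ in layer }l}|\nabla^r\phi(z_\alpha)[X,\cdot]|^2\lesssim|X|^2.\tag{5}$$

*(b) For $r\ge0$, $|\nabla^ru_l|\lesssim D_l$.*

*Proof.* First, $\|\cdot\|_{\rm fl}$ is submultiplicative under contraction of two tensors $S,T$ along one leg. To see this, divide the remaining legs into inputs and outputs. After exchanging $S$ and $T$ if necessary, $S$ has an input and $T$ has an output. Regard the shared leg as an output of $S$ and an input of $T$. The flattening then equals $(I\otimes T')(S'\otimes I)$, where $S',T'$ are flattenings of $S,T$.

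By Faà di Bruno's formula, $\nabla^r\phi(z_l)$ is a sum of $O(1)$ terms. Each is a diagonal tensor $\sum_\alpha\phi^{(p)}(z_\alpha)e_\alpha^{\otimes(p+1)}$, with $p\ge1$, contracted with $p$ derivatives of $z_l$ along one leg each. The diagonal tensor has $\|\cdot\|_{\rm fl}\le\sup|\phi^{(p)}|$. Since $z_1$ is affine and $\nabla^rz_{l+1}=W_{l+1}\nabla^rh_l$, part (a) follows by induction on $l$.

For (b), note that $|\nabla^rv_l|\le|\Delta_l|\,\|\nabla^rh_{l-1}\|_{\rm fl}$ for $r\ge1$. The Leibniz rule and (a) give $|\nabla^r(\sigma'(z_\alpha)u_\alpha)|\lesssim\sum_{j\le r}|\nabla^ju_\alpha|$. Now induct using (2). ∎

In particular, each $z_l$ and $h_l$ is $O(1)$-Lipschitz. With Assumption 3(d), this gives $\mathbf Ez_\alpha^4\lesssim1$ for every hidden neuron.

**Lemma 2.** *Let $g$ be smooth and vector-valued, with $g$ and all its derivatives in $L^2$. Put $S_r(g)=\sum_{j\le r}\mathbf E|\nabla^jg|^2$.*

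*(a) For $1\le R<p$ and $\tau>0$,*
$$S_R(g)\le\tau S_p(g)+A_p\,\tau^{-R/(p-R)}\mathbf E|g|^2.$$

*(b) If $\mathbf P(F)\le\delta<1$, then $\mathbf E[|g|^2\mathbf 1_F]\le2KS_1(g)/\log(1/\delta)$.*

*(c) $\operatorname{Cov}(x)\succeq I/K$.*

*Proof.* Let $\mathcal Lg=\operatorname{tr}\nabla^2g-\nabla\Psi\cdot\nabla g$. For compactly supported scalar $g$, integration by parts gives
$$\mathbf E|\nabla g|^2=-\mathbf E[g\mathcal Lg],\qquad\mathbf E(\mathcal Lg)^2=\mathbf E|\nabla^2g|^2+\mathbf E[\nabla g^\top\nabla^2\Psi\,\nabla g].$$
Therefore
$$(\mathbf E|\nabla g|^2)^2\le\mathbf E|g|^2\,\big(\mathbf E|\nabla^2g|^2+K\mathbf E|\nabla g|^2\big).$$
This extends to general $g$ by smooth cutoffs and by Cauchy–Schwarz over the coordinates. Taking $g$ affine and centered gives (c).

Applying the inequality to the derivatives of $g$ gives $S_r^2\lesssim S_{r-1}S_{r+1}$. So for $g\ne0$, the sequence $\log S_r+A_pr^2$ is convex on $\{0,\dots,p\}$. Hence $S_R\lesssim_pS_0^{1-R/p}S_p^{R/p}$, and Young's inequality gives (a).

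For (b), apply the entropy inequality $\mathbf E[g^2Y]\le\operatorname{Ent}(g^2)+\mathbf Eg^2\log\mathbf Ee^Y$ to each coordinate, with $Y=\log(1/\delta)\mathbf 1_F$. Here $\mathbf Ee^Y\le2$. ∎

#### 7.1.2 An approximate chain rule

We consider constant-coefficient operators $\mathcal D=\sum_{j\ge1}\langle t^{(j)},\nabla^j\rangle$ of bounded order, where $t^{(j)}\in(\mathbb R^d)^{\otimes j}$. We call $t=(t^{(j)})_j$ the *symbol*. The symbol of $\mathcal D^k$ is $t^{\otimes k}$, computed in the tensor algebra. Set
$$\mu=n^{-\gamma/2}.$$
We call $\mathcal D$ *flat* if $|t|\lesssim1$ and $\|t^{(j)}\|_{\rm fl}\lesssim\mu$ for all $j\ge2$.

**Lemma 3.** *Let $\mathcal D$ be flat, let $z,g$ be smooth scalar functions of $x$, and let $\phi$ be smooth. Then $\nabla^r\mathcal D^j(\phi(z)g)$ is a sum of $O(1)$ terms. The norm of each term is at most a constant times*
$$\mu^{\lceil s/2\rceil}\,|\phi^{(p)}(z)|\;|\nabla^{r_0}\mathcal D^{j_0}g|\prod_{b=1}^p|\nabla^{r_b}\mathcal D^{j_b}z|,\tag{6}$$
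*where $s+j_0+\dots+j_p=j$, all $r_b=O(1)$, and $r_b+j_b\ge1$ for $b\ge1$. The terms with $s=0$ add up to the formula that would hold if $\mathcal D$ were a first-order derivative.*

*Proof.* Expand each of the $j$ copies of $t$ by degree, and apply the Leibniz and Faà di Bruno formulas. Each term distributes the derivative legs among $g$ and $p$ factors $z$. Call a copy of $t$ *split* if its legs go to at least two factors, and let $s$ be the number of split copies. Summing over the degrees of the unsplit copies turns each of them back into $\mathcal D$, acting on one factor. For $s=0$ this is exactly the first-order formula.

For $s\ge1$, color the factors with two colors so that at least $\lceil s/2\rceil$ split copies meet both colors. This is possible because, under a uniformly random coloring, each split copy does so with probability at least $1/2$. Contract the one-colored split copies first, using Cauchy–Schwarz. What remains is a matrix product $XFY$. Here $X$ and $Y$ collect the two colors, and $F$ is a tensor product of at least $\lceil s/2\rceil$ flattenings. Now use $|XFY|\le|X|\,\|F\|\,|Y|$. ∎

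#### 7.1.3 Probes

A *probe system for a hidden layer $l$ at a point $x$* is a family of operators $\mathcal D_\beta$ of bounded order, one for each neuron $\beta$ of layer $l$, with the following properties.

- **(P1)** The symbols satisfy $|\sum_\beta a_\beta t_\beta|\lesssim|a|$ for all vectors $a$.
- **(P2)** Each $\mathcal D_\beta$ is flat.
- **(P3)** $|\nabla^r(\mathcal D_\beta z_\alpha-\delta_{\alpha\beta})(x)|\lesssim\mu$ for every $r\ge0$ and every $\alpha$ in layers $1,\dots,l$.

The coefficients may depend on the chosen point $x$, but they are frozen and never differentiated. All estimates involving probes are evaluated at that point.

Let $T_j$ be the matrix with columns $t_\beta^{(j)}$. Applying $T_{j_1}\otimes\dots\otimes T_{j_k}$ to $\sum_\beta a_\beta e_\beta^{\otimes k}$ shows that (P1) passes to tensor powers. By duality, for $k\ge1$ we get both
$$\Big|\sum_\beta a_\beta\,t_\beta^{(j_1)}\otimes\dots\otimes t_\beta^{(j_k)}\Big|\lesssim|a|,\qquad\sum_\beta\big|X[t_\beta^{(j_1)}\otimes\dots\otimes t_\beta^{(j_k)},\cdot]\big|^2\lesssim|X|^2.\tag{7}$$

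Define $\omega_1=\gamma/4$, $\omega_{i+1}=\gamma\omega_i/2$, $\nu_i=n^{-\omega_i}$ and $\nu=\nu_L$. Then $\sqrt\mu=\nu_1\le\dots\le\nu$. Fix an integer $k_0\ge2$, depending only on $\gamma$ and $L$, such that $\nu^{k_0}\le n^{-4}$.

**Lemma 4.** *Let $\mathcal D=\mathcal D_\beta$ belong to a probe system for layer $l$.*

*(a) For $\alpha\ne\beta$ in layers $1,\dots,l$, for $\phi\in\{\mathrm{id},\sigma\}$ and for $(r,j)\ne(0,0)$,*
$$|\nabla^r\mathcal D^j\phi(z_\alpha)|\lesssim\nu^j.$$
*The same bound holds for $\alpha=\beta$ when $\phi=\mathrm{id}$ and $j\ge2$.*

*(b) For $k\ge1$ and smooth scalar $g$, with $R$ the order of $\mathcal D^k$,*
$$\mathcal D^k\sigma(z_\beta)=\sigma^{(k)}(z_\beta)+O(\mu),$$
$$\mathcal D^k(\sigma'(z_\beta)g)=\sum_{i=0}^k\binom ki\sigma^{(k-i+1)}(z_\beta)\,\mathcal D^ig+O\Big(\mu\sum_{r\le R}|\nabla^rg|\Big).$$

*Proof.* (a) We prove the bound with $\nu_i$ for neurons in layer $i$. The case $j=0$ is Lemma 1. In all the other stated cases, (P3) gives
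$$|\nabla^r\mathcal D^jz_\alpha|=|\nabla^r\mathcal D^{j-1}(\mathcal Dz_\alpha-\delta_{\alpha\beta})|\lesssim\mu.\tag{8}$$
In layer $1$ the left side vanishes for $j\ge2$, so the bound holds for $z_\alpha$.

Suppose the bound holds with $\nu_i$ for $z_\alpha$, where $\alpha\ne\beta$. Then it holds for $\sigma(z_\alpha)$, by Lemma 3 with $g=1$ and because $\sqrt\mu\le\nu_i$.

Now let $\alpha$ lie in layer $i+1\le l$, and let $j\ge1$. Rows of $W_{i+1}$ have $\ell_1$ norm $O(\sqrt n)$, and $\beta$ is not in layer $i$. Hence
$$|\nabla^r\mathcal D^jz_\alpha|\lesssim\min\{\mu,\ \sqrt n\,\nu_i^j\}.$$
If $j\omega_i\ge1$, the second entry is at most $n^{-j\omega_i/2}\le\nu_{i+1}^j$. Otherwise $\mu\le n^{-\gamma j\omega_i/2}=\nu_{i+1}^j$.

(b) Apply Lemma 3. The terms with $s\ge1$ fall into the error. By (8), so do the terms containing a factor $\mathcal D^jz_\beta$ with $j\ge2$. In the remaining terms, use $\mathcal Dz_\beta=1+O(\mu)$. ∎

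**Proposition 1.** *There is a set $\Omega\subset\mathbb R^d$ with $\mathbf P(\Omega^c)\lesssim n^2e^{-cn^\gamma}$ such that every hidden layer has a probe system at every $x\in\Omega$, with uniform constants.*

*Proof.* Choose $T_0=O(1)$ with $\mathbf E|z_\alpha|\le T_0/2$ for all hidden $\alpha$. Let $\chi(z)=(1-|z|/T_0)_+$, so that $\mathbf E\chi(z_\alpha)\ge1/2$. Put $\chi_\alpha(x)=\chi(z_\alpha(x))/\mathbf E\chi(z_\alpha)$.

For $\beta,\beta'$ in a hidden layer $l+1\ge2$, define
$$Y_{\beta'\beta}(x)=\sum_{\alpha\text{ in layer }l}w_{\beta'\alpha}\widetilde w_{\beta\alpha}\chi_\alpha(x).$$
By Assumption 3(c), its mean is $\delta_{\beta'\beta}+O(n^{-\gamma})$. Its Lipschitz constant is $O(|w_{\beta'}\circ\widetilde w_\beta|)=O(n^{-\gamma})$, where $w_{\beta'},\widetilde w_\beta$ denote rows. Let $\Omega$ be the set where every $Y_{\beta'\beta}$ is within $\mu$ of its mean. Concentration gives the stated probability. Fix $x\in\Omega$.

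For layer $1$, let $\mathcal D_\beta$ be the derivative along $\widetilde w_\beta$. Assumption 3(c) gives (P1)–(P3).

Suppose layer $l\le L-2$ has probes $\mathcal D_\alpha$. The function $\sigma$ is analytic and is not a polynomial. By compactness, there is $k_1$ such that $\sum_{k=k_0}^{k_1}\sigma^{(k)}(z)^2\gtrsim1$ on $[-T_0,T_0]$. So we can choose numbers $c_{\alpha k}=O(1)$ with
$$\sum_{k=k_0}^{k_1}c_{\alpha k}\sigma^{(k)}(z_\alpha(x))=\chi_\alpha(x).$$
For $\beta$ in layer $l+1$, define
$$\mathcal D_\beta=\sum_{k=k_0}^{k_1}\sum_{\alpha\text{ in layer }l}\widetilde w_{\beta\alpha}c_{\alpha k}\mathcal D_\alpha^k.$$
For fixed $\beta$ and $k$, write $\xi_\alpha=\widetilde w_{\beta\alpha}c_{\alpha k}$. Then $|\xi|_\infty\lesssim n^{-\gamma}$, $|\xi|\lesssim1$ and $\sum_\alpha|\xi_\alpha|\lesssim\sqrt n$.

*Property (P1)* follows from (7) and $\|\widetilde W_{l+1}\|\le K$.

*Property (P2).* It suffices to bound a flattening of $\sum_\alpha\xi_\alpha t_\alpha^{(j_1)}\otimes\dots\otimes t_\alpha^{(j_k)}$. Let $P_\alpha$ be the tensor product of the factors whose legs lie wholly in the first group. Define $P'_\alpha$ likewise for the second group. Let $s$ be the number of remaining factors. Tested against unit tensors $X,X'$, the flattening is at most a constant times
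$$\mu^s\sum_\alpha|\xi_\alpha|\,|X[P_\alpha,\cdot]|\,|X'[P'_\alpha,\cdot]|.$$
The sequence $|X[P_\alpha,\cdot]|$ is always bounded. By (7), it has $\ell_2$ norm $O(1)$ if $P_\alpha$ contains at least one factor. The same holds for $X'$. There are three cases.

- If both products are nonempty, the bound is $O(|\xi|_\infty)$.
- If exactly one is nonempty, then $s\ge1$ and the bound is $O(\mu|\xi|)$.
- If both are empty, then $s=k$ and the bound is $O(\mu^{k_0}\sqrt n)$.

Each of these is $O(\mu)$.

*Property (P3).* If $\alpha'$ lies in a layer at most $l$, Lemma 4(a) gives $|\nabla^r\mathcal D_\beta z_{\alpha'}|\lesssim\sqrt n\,\nu^{k_0}\le\mu$.

Now let $\beta'$ lie in layer $l+1$, so that $z_{\beta'}=\sum_{\alpha'}w_{\beta'\alpha'}h_{\alpha'}+b_{\beta'}$. By Lemma 4(a), the pairs $\alpha\ne\alpha'$ contribute $O(n\nu^{k_0})$. Thus
$$\nabla^r\mathcal D_\beta z_{\beta'}=\sum_{k,\alpha}w_{\beta'\alpha}\widetilde w_{\beta\alpha}c_{\alpha k}\nabla^r\mathcal D_\alpha^kh_\alpha+O(n^{-3}).$$
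For $r=0$, use Lemma 4(b) and $\sum_\alpha|w_{\beta'\alpha}\widetilde w_{\beta\alpha}|\lesssim1$. The sum equals $Y_{\beta'\beta}(x)+O(\mu)=\delta_{\beta'\beta}+O(\mu)$.

For $r\ge1$, test against a unit tensor $X$ with $r$ legs. Since $|t_\alpha^{\otimes k}|\lesssim1$, inequality (5) gives $\sum_\alpha|\nabla^r\mathcal D_\alpha^kh_\alpha[X]|^2\lesssim1$. By Cauchy–Schwarz, the sum is $O(|w_{\beta'}\circ\widetilde w_\beta|)=O(n^{-\gamma})$. ∎

#### 7.1.4 Removing one layer

**Lemma 5.** *For each $T$ there is $k_2$ with the following property. For all $|z|\le T$, all $m\in\mathbb R$ and all polynomials $a$ of degree less than $k_0$,*
$$\sum_{k=k_0}^{k_2}\Big|\partial_\zeta^k\big[a(\zeta)\sigma'(z+\zeta)+m\sigma(z+\zeta)\big]_{\zeta=0}\Big|^2\gtrsim_Ta(0)^2+m^2.$$

*Proof.* Normalize $m$ and the coefficients of $a$ to form a unit vector. The triples $(z,a,m)$ then form a compact set. At each triple, some derivative of order at least $k_0$ is nonzero. Otherwise the analytic function in brackets would be a polynomial, contradicting Assumption 2(a). A finite subcover gives $k_2$, and continuity gives the bound. ∎

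**Proposition 2.** *Let $1\le l<L$ and $\eta,\varepsilon\in(0,1]$. For $n$ large in terms of $\eta$ and $\varepsilon$, every $\Delta$ satisfies*
$$\mathbf E|u_l|^2+|\Delta_{l+1}|^2\le A_{\eta,\varepsilon}\,\rho_{l+1}^{-1-\varepsilon}\,\mathbf E|u_{l+1}|^2+\eta\,Q_{l+1}[\Delta].$$

*Proof.* Write $\varrho=\rho_{l+1}\ge1/n$, $D=D_{l+1}(x)$ and $Q=Q_{l+1}[\Delta]$. Let $q_\beta$ and $m_\beta$ be the columns of $W_{l+1}$ and $\Delta_{l+1}$. Fix $x\in\Omega$ and a probe $\mathcal D=\mathcal D_\beta$ for layer $l$. By (2),
$$u_{l+1}=q_\beta\sigma'(z_\beta)u_\beta+m_\beta\sigma(z_\beta)+\mathcal R_\beta,$$
$$\mathcal R_\beta=\sum_{\alpha\ne\beta}\big(q_\alpha\sigma'(z_\alpha)u_\alpha+m_\alpha h_\alpha\big)+\dot b_{l+1}.$$

**Step 1: high powers of the probe remove everything else.** We claim that, for all $r,j\ge0$,
$$|\nabla^r\mathcal D^ju_i|\lesssim\sqrt n\,\nu^jD\quad(i\le l),\qquad|\nabla^r\mathcal D^j\mathcal R_\beta|\lesssim\sqrt n\,\nu^jD.\tag{9}$$
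We need the second bound only for $j\ge1$, and prove it only in that range. For $j=0$, the first bound is Lemma 1(b).

Let $j\ge1$. The function $u_1$ is affine and $\sqrt n\,\nu\ge1$, so the bound holds for $i=1$. Lemma 4(a) gives the same bound for $v_i$ with $2\le i\le l$, and for $\sum_{\alpha\ne\beta}m_\alpha h_\alpha$. For $\alpha\ne\beta$ in layers at most $l$, Lemmas 3 and 4(a) give
$$|\nabla^r\mathcal D^j(\sigma'(z_\alpha)u_\alpha)|\lesssim\sum_{j'\le j}\ \sum_{r'=O(1)}\nu^{j-j'}|\nabla^{r'}\mathcal D^{j'}u_\alpha|.$$
Take the $\ell_2$ norm over $\alpha$ in a layer and multiply by the next weight matrix. Induction on the layer proves the claim. In particular,
$$|\mathcal D^k\mathcal R_\beta|+|\mathcal D^ku_\beta|\lesssim n^{-3}D\qquad(k\ge k_0).\tag{10}$$

**Step 2: a pointwise inequality.** Fix $T$ and take $k_2$ from Lemma 5. Let $R$ bound the order of $\mathcal D_\beta^{k_2}$. Define
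$$a_\beta(\zeta)=\sum_{i<k_0}\mathcal D_\beta^iu_\beta(x)\frac{\zeta^i}{i!},\qquad J_\beta=\sum_{r\le R}|\nabla^ru_\beta(x)|.$$
Lemma 1(b) gives $\sum_\beta J_\beta^2\lesssim_TD^2$. By Lemma 4(b) and (10), for $k_0\le k\le k_2$,
$$\mathcal D_\beta^ku_{l+1}=\partial_\zeta^k\big[q_\beta a_\beta(\zeta)\sigma'(z_\beta+\zeta)+m_\beta\sigma(z_\beta+\zeta)\big]_{\zeta=0}+O_T\big(\mu|q_\beta|J_\beta+\mu|m_\beta|+n^{-3}D\big).$$
Suppose $|z_\beta|\le T$. Apply Lemma 5 to each output coordinate, sum, and absorb the term $\mu^2|m_\beta|^2$ into the left side. This gives
$$|q_\beta|^2u_\beta^2+|m_\beta|^2\lesssim_T\sum_{k=k_0}^{k_2}|\mathcal D_\beta^ku_{l+1}|^2+\mu^2|q_\beta|^2J_\beta^2+n^{-6}D^2.$$
Multiply by $\varrho/|q_\beta|^2$, which lies in $[\varrho/K^2,K]$. Sum over $\beta$, using (7) and $n^{-5}\le\varrho\mu^2$. For every $x\in\Omega$ we obtain
$$\sum_\beta\mathbf 1\{|z_\beta|\le T\}\big(u_\beta^2+|m_\beta|^2\big)\le A_T\Big(\varrho^{-1}\sum_{r\le R}|\nabla^ru_{l+1}|^2+\mu^2D^2\Big).\tag{11}$$
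The probes no longer appear in (11), so they need not be chosen measurably in $x$.

**Step 3: integration.** Let $F_\beta=\Omega^c\cup\{|z_\beta|>T\}$. Given $\delta\in(0,1)$, we have $\mathbf P(F_\beta)\le\delta$ for all $\beta$ once $T$ and $n$ are large. Lemmas 2(b) and 1(b) then give
$$\sum_\beta\mathbf E\big[(u_\beta^2+|m_\beta|^2)\mathbf 1_{F_\beta}\big]\le\Big(\frac A{\log(1/\delta)}+\delta\Big)Q.$$
The constant $A$ does not depend on $T$. Choose $\delta$ so that the right side is at most $\eta Q/3$, and then fix $T$. For large $n$ we have $A_T\mu^2\le\eta/3$. Integrating (11) yields
$$\mathbf E|u_l|^2+|\Delta_{l+1}|^2\le A_T\varrho^{-1}S_R(u_{l+1})+\tfrac23\eta Q.$$
Choose $p$ with $R/(p-R)\le\varepsilon$. Lemma 1(b) gives $S_p(u_{l+1})\lesssim_pQ$. Apply Lemma 2(a) with $\tau=c_{\eta,\varepsilon}\varrho\le1$, where the constant is small enough that $A_T\varrho^{-1}\tau S_p(u_{l+1})\le\eta Q/3$. This proves the proposition. ∎

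#### 7.1.5 Completing the proof

**Proof of (3).** By (2), $|u_L|\lesssim\sum_l|v_l|$, so $G\preceq AM$.

Lemma 2(c) gives $Q_1[\Delta]\lesssim\mathbf E|u_1|^2$. Suppose that $Q_l[\Delta]\lesssim\mathbf E|u_l|^2$ for some $l<L$. Since $|v_{l+1}|\le|u_{l+1}|+O(|u_l|)$, there is a constant $A_1\ge1$ with
$$Q_{l+1}[\Delta]\le A_1\big(\mathbf E|u_l|^2+|\Delta_{l+1}|^2\big)+2\mathbf E|u_{l+1}|^2.$$
Apply Proposition 2 with $\eta=1/(2A_1)$ and absorb the last term. This gives $Q_{l+1}[\Delta]\lesssim_\varepsilon\rho_{l+1}^{-1-\varepsilon}\mathbf E|u_{l+1}|^2$. For $l+1<L$ we have $\rho_{l+1}=1$ and may take $\varepsilon=1$, so the induction continues. At the last layer,
$$M[\Delta]\le Q_L[\Delta]\lesssim_\varepsilon\rho^{-1-\varepsilon}G[\Delta].\tag{12}$$
Since $Q_L\succ0$, both $G$ and $M$ are positive definite. This proves (3) and the upper bound in (4).

We record one more consequence. Cut the network after a hidden layer $l$ and use the identity as its output matrix. This network satisfies Assumption 3 with $\rho\ge1/K$. Applying (12) to directions in its output layer gives $\operatorname{Cov}(h_l)\succeq cI$. Together with Lemma 2(c), this gives
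$$\operatorname{Cov}(h_l)\succeq cI\quad(0\le l<L),\qquad\text{and hence}\qquad M\preceq Q_L\preceq AM.\tag{13}$$

**The lower bounds on $\kappa(G)$.** For $\beta$ in layer $L-1$, put $\psi_\beta=\lambda(z_\beta)\sigma'(z_\beta)\ge0$, with $\lambda$ from Assumption 2(b). Then $\mathbf E\psi_\beta^2\lesssim1$.

Let $z_*$ be the exceptional point in Assumption 2(b), or $0$ if there is none. By (13), $\operatorname{Var}z_\beta\gtrsim\operatorname{Var}h_\beta\gtrsim1$. Since $\mathbf Ez_\beta^4\lesssim1$, the Paley–Zygmund and Markov inequalities give $\mathbf P(c\le|z_\beta-z_*|\le1/c)\ge c$. Hence $\mathbf E\psi_\beta\gtrsim1$.

The function $\lambda(z_\beta)$ is affine in $h_{L-2}$. So there is a direction $\Delta^\beta$, supported on the block of $\beta$, with $u_\beta=\lambda(z_\beta)$. For this direction $u_L=q_\beta\psi_\beta$, where $q_\beta$ is column $\beta$ of $W_L$. For $\Delta=\sum_\beta a_\beta\Delta^\beta/(|q_\beta|\,\mathbf E\psi_\beta)$, Jensen's inequality gives
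$$G[\Delta]\ge\Big|\sum_\beta a_\beta\frac{q_\beta}{|q_\beta|}\Big|^2,\qquad\text{while}\qquad G_{\rm bd}[\Delta]\lesssim|a|^2.$$
The Gram matrix of the vectors $q_\beta/|q_\beta|$ has trace $n_{L-1}$ and rank at most $C$. It therefore has an eigenvalue at least $n_{L-1}/C$. By (1), $\kappa(G)\gtrsim n/C$. Since $\kappa(G)\ge1$, this proves the lower bound in (4).

Finally, let $\Delta$ be the sum of $\Delta^\beta/(\mathbf E\psi_\beta^2)^{1/2}$ and the output-bias direction $\dot b_L=q_\beta$. Then
$$\frac{G[\Delta]}{G_{\rm bd}[\Delta]}=1+\frac{\mathbf E\psi_\beta}{(\mathbf E\psi_\beta^2)^{1/2}}\ge1+c.$$
By (1), $\kappa(G)\ge1+c$. ∎

### 7.2 Proof of Theorem 2

Let $s_l^2=\tau_l^2\rho_l/n_l$. Standard Gaussian matrix bounds and Bernstein's inequality show that, with probability $1-O(1/n)$, we have $\|Z_l\|\lesssim1$ for all $l$, and
$$|Z_l|_\infty+|\bar W_lZ_l^\top|_\infty+|Z_lZ_l^\top-s_l^2n_{l-1}I|_\infty\lesssim\sqrt{\log n/n}\qquad(l<L).$$
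This gives 3(a). Put $\widetilde W_l=Z_l/(s_l^2n_{l-1})$ for $l<L$. By Cauchy–Schwarz, $|U_lZ_l^\top|_\infty\lesssim n^{-\gamma}$ for every admissible $U_l$. So 3(c) holds with exponent $\gamma/2$.

By Anderson's inequality, a centered ball has the largest Gaussian measure among its translates. So a given column of $\bar W_l+Z_l$ has squared norm below $\tau_l^2\rho_l/2$ with probability at most
$$\mathbf P(\chi^2_{n_l}\le n_l/2)\le e^{-n_l/16}\le n^{-2}.$$
There are $O(n)$ columns, and $U_l$ changes their norms by $o(\sqrt{\rho_l})$. This gives 3(b). None of these events involves $U_l$. ∎

### 7.3 Proof of Theorem 3

The function $D_L$ is Lipschitz in $x$ with constant $O(Q_L[\Delta]^{1/2})$. Concentration therefore gives
$$\mathbf E|u_L|^4\lesssim\mathbf ED_L^4\lesssim Q_L[\Delta]^2.\tag{14}$$
Let $\Delta'$ be a second direction, with associated quantities $u_l',v_l',D_L'$. The mixed second derivative $\ddot z_l$ satisfies $\ddot z_1=0$ and
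$$\ddot z_{l+1}=W_{l+1}\big(\sigma'\circ\ddot z_l+\sigma''\circ u_l\circ u_l'\big)+\Delta_{l+1}(\sigma'\circ u_l')+\Delta'_{l+1}(\sigma'\circ u_l),$$
where $\sigma',\sigma''$ are evaluated at $z_l$. Hence $|\ddot z_L|\lesssim D_LD_L'$, and (14) gives
$$\mathbf E|\ddot z_L|^2\lesssim Q_L[\Delta]\,Q_L[\Delta'].\tag{15}$$
Of Assumption 3, the estimates (14) and (15) use only part (a).

**(a)** With $\Delta'=\Delta$, we have $H[\Delta]-G[\Delta]=\mathbf E\langle f_\theta-\mathbf E[y|x],\ddot z_L\rangle$. Cauchy–Schwarz, (15) and (13) give the first claim. The second follows from (3).

**(b)** Let $\Delta'=\theta'-\theta$ and $r=M[\Delta']^{1/2}\le1$. By (13), the weights have bounded operator norms on the segment from $\theta$ to $\theta'$. The identity
$$z_l(\theta')-z_l(\theta)=(W_l+\Delta_l')\big(h_{l-1}(\theta')-h_{l-1}(\theta)\big)+v_l'$$
shows that every $h_l$, and also $f$, moves by $O(r)$ in $L^2$.

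For a fixed direction $\Delta$, each $v_l$ therefore moves by $O(r|\Delta_l|)$ in $L^2$. So for small $r$, the forms $M$ and $Q_L$ at every point of the segment are within constant factors of $M(\theta)$. Integrating (15) along the segment shows that $u_L$ moves by $O(rM[\Delta]^{1/2})$ in $L^2$. Bounding the residual term as in (a), we obtain
$$|H(\theta')[\Delta]-G(\theta)[\Delta]|\lesssim rM[\Delta].$$
With (3), this proves the two-sided bound.

For the iteration, $\theta_{t+1}-\theta=(I-\eta M(\theta_0)^{-1}\bar H_t)(\theta_t-\theta)$, where $\bar H_t$ is the average Hessian between $\theta$ and $\theta_t$. While $\theta_t$ lies in the ball, the eigenvalues of $M(\theta_0)^{-1}\bar H_t$ lie in $[c\rho^{1+\varepsilon},A]$. The choice $\eta=1/A$ gives the contraction. Since $M(\theta_0)$ and $M$ are within constant factors, the iterates stay in the ball.

**(c)** By the Poincaré inequality and concentration, the event $F=\{\sum_{l<L}|h_l-\mathbf Eh_l|^2\le An\}$ has probability at least $1-e^{-n}$. On $F$, (12) gives, for all $\Delta$,
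$$|u_L(x)|^2\lesssim\sum_l\big(|\mathbf Ev_l|^2+n|\Delta_l|^2\big)\lesssim_\varepsilon n\rho^{-1-\varepsilon}G[\Delta].$$
By (14) and (12), $\mathbf E[|u_L|^2\mathbf 1_{F^c}]\le G[\Delta]/10$.

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Consider a sum of independent positive semidefinite $P\times P$ matrices of norm at most $b$, whose mean has spectrum in $[0.9,1]$. The sum has spectrum in $[\frac12,2]$ except with probability $2Pe^{-c/b}$.

Apply this to the summands of $G^{-1/2}\widehat GG^{-1/2}$, each truncated to $F$. Here $b\lesssim_\varepsilon n\rho^{-1-\varepsilon}/N$ and $P\lesssim n(n+C)$. Truncation changes the sum with probability at most $Ne^{-n}$.

**(d)** Let $\mathcal V$ be the space of directions with $\mathbf 1^\top\Delta_L=0$ and $\mathbf 1^\top\dot b_L=0$. Its $M$-orthogonal complement shifts all logits equally, so it lies in the kernel of $G_{\rm CE}$. Theorem 1 for the output matrix $\Pi W_L$ gives
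$$c_\varepsilon\rho^{1+\varepsilon}M[\Delta]\le\mathbf E|\Pi u_L|^2\le AM[\Delta]\qquad(\Delta\in\mathcal V).$$
For any vector $u$,
$$u^\top(\operatorname{diag}p-pp^\top)u=\min_t\sum_ip_i(u_i-t)^2.$$
This lies between $(\min_ip_i)|\Pi u|^2$ and $(\max_ip_i)|\Pi u|^2$.

Each logit is $O(1)$-Lipschitz with bounded mean. So outside an event of probability $(nC)^{-10}$, every $Cp_i$ lies between $e^{-A\sqrt{\log n}}$ and $e^{A\sqrt{\log n}}$. By (14), that event contributes $O((nC)^{-5}M[\Delta])$ to both $G_{\rm CE}[\Delta]$ and $\mathbf E|\Pi u_L|^2$. This is negligible because $\rho^{1+\varepsilon}\ge n^{-2}$. Thus, on $\mathcal V$,
$$c_\varepsilon e^{-A\sqrt{\log n}}\rho^{1+\varepsilon}M\preceq C\,G_{\rm CE}\preceq Ae^{A\sqrt{\log n}}M,$$
which proves (d). ∎

## 8 Conclusions

For deep smooth networks with incoherent weights, the spectral distance from the Gauss–Newton matrix to the block-diagonal matrices is $(1+n/C)^{1+o(1)}$. The nonlinearity gives each neuron a signature that the rest of the network cannot cancel, and this bounds the curvature from below. The $C$ outputs force the $n$ neurons to share directions, and this creates the factor $n/C$. Large $C$, the driver identified by Dong et al. (2025), therefore justifies neuron-wise preconditioning at any fixed depth once $C$ is comparable to the width.

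Several questions remain open. Our constants are not explicit, and we have not optimized their dependence on the depth. We do not know whether $\varepsilon$ can be removed from (4). ReLU networks are not covered: they are not smooth, and their scaling symmetry makes $G$ singular. The absence of saturation is assumed rather than derived from training, apart from the two cases noted in Section 5. Finally, far from a good fit the Hessian may be indefinite, and there our law describes only its Gauss–Newton part.

## References

- S. Amari, R. Karakida, M. Oizumi. Fisher information and natural gradient learning in random deep networks. AISTATS, 2019.
- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- F. Benzing. Gradient descent on neurons and its link to approximate second-order optimization. ICML, 2022.
- R. Collobert. *Large Scale Machine Learning*. PhD thesis, Université Paris VI, 2004.
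- G. Desjardins, K. Simonyan, R. Pascanu, K. Kavukcuoglu. Natural neural networks. NeurIPS, 2015.
- Z. Dong, Y. Zhang, J. Yao, R. Sun. Towards quantifying the Hessian structure of neural networks. arXiv:2505.02809, 2025.
- C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10, 1994.
- M. N. Feller. *The Lévy Laplacian*. Cambridge University Press, 2005.
- C. Fiedler, M. Fornasier, T. Klock, M. Rauchensteiner. Stable recovery of entangled weights: Towards robust identification of deep neural networks from minimal samples. arXiv:2101.07150, 2021.
- P. Grohs, M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.
- M. Janzamin, H. Sedghi, A. Anandkumar. Beating the perils of non-convexity: Guaranteed training of neural networks using tensor methods. arXiv:1506.08473, 2015.
- R. Karakida, S. Akaho, S. Amari. Universal statistics of Fisher information in deep neural networks: Mean field approach. AISTATS, 2019.
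- R. Karakida, K. Osawa. Understanding approximate Fisher information for fast convergence of natural gradient descent in wide neural networks. NeurIPS, 2020.
- N. Le Roux, P.-A. Manzagol, Y. Bengio. Topmoumoute online natural gradient algorithm. NeurIPS, 2007.
- J. Martens, R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. ICML, 2015.
- A. Montanari, Z. Wang. Phase transitions for feature learning in neural networks. arXiv:2602.01434, 2026.
- Q. Nguyen, M. Mondelli, G. Montúfar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. ICML, 2021.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
- V. Vlačić, H. Bölcskei. Affine symmetries and neural network identifiability. *Adv. Math.* 376, 2021.
- Y. Wu, X. Zhu, C. Wu, A. Wang, R. Ge. Dissecting Hessian: Understanding common structure of Hessian in neural networks. arXiv:2010.04261, 2020.
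- G. Yang, E. Hu, et al. Tuning large neural networks via zero-shot hyperparameter transfer. NeurIPS, 2021.
- Y. Zhang. On the principles behind neural network optimizers. arXiv:2608.16760, 2026.
- Y. Zhang, C. Chen, T. Ding, Z. Li, R. Sun, Z.-Q. Luo. Why Transformers need Adam: A Hessian perspective. arXiv:2402.16788, 2024a.
- Y. Zhang, C. Chen, Z. Li, et al. Adam-mini: Use fewer learning rates to gain more. arXiv:2406.16793, 2024b.
- J. Zhao, S. P. Singh, A. Lucchi. Theoretical characterisation of the Gauss–Newton conditioning in neural networks. NeurIPS, 2024.
- K. Zhong, Z. Song, P. Jain, P. Bartlett, I. Dhillon. Recovery guarantees for one-hidden-layer neural networks. ICML, 2017.
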